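\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\D}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Critical yield numbers of large random suspensions\\ in a Bingham fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}

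\begin{document}
\maketitle

\begin{abstract}
We determine how the yield stress needed to keep a random suspension of heavy particles at rest depends on the size $L$ of the container. At fixed volume fraction the critical yield number has no finite limit. It is of order $(\log L)^{3/4}$ for plane and anti-plane flows, and of order $(\log L)^{1/3}$ for three-dimensional flows. The plane and three-dimensional laws also hold for clouds of bubbles. In two dimensions we find the order of the prefactor as well, which for dilute suspensions is the square root of the volume fraction. The main case is that of plane flows, where neither a coarea formula nor a Korn inequality is available, and where the result is an analogue of the Leighton--Shor theorem for incompressible fields of bounded deformation. The upper bound is obtained from a martingale that follows the direction of the strain across scales. The lower bound is attained by piecewise quadratic stream functions.
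\end{abstract}

\section{Introduction}
This article concerns the static stability of suspensions in a Bingham fluid. Such a fluid does not deform until the stress exceeds a threshold $\tau_Y$, so it can hold heavy particles or light bubbles indefinitely. Whether it does so is decided by the \emph{critical yield number} $Y_c$, the smallest ratio of yield stress to buoyancy stress for which nothing moves.

In applications such as cement slurries, drilling muds or tailings ponds, the particles are very numerous and only their statistics are known. One would then like to regard $Y_c$ as a function $Y_c(\phi)$ of the volume fraction. We show that for random suspensions no such function exists independently of the container, and we find the law that replaces it. If the container measures $L$ particle radii, then with high probability
\[
Y_c\asymp \sigma\,(\log L)^{3/4}\quad\text{in two dimensions},\qquad
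Y_c\asymp (\log L)^{1/3}\quad\text{in three dimensions}.
\]
Here $\sigma$ is the strength of the large-scale density fluctuations, which is of order $\sqrt\phi$ in the dilute regime. The precise statement is Theorem \ref{thm:main}. The flows that attain these two rates are very different. In three dimensions one exceptional cluster of particles suffices. In two dimensions the flow collects small gains from typical fluctuations, on about $\log L$ scales at once.

\paragraph*{Related work.}\mbox{}\\
The variational description of $Y_c$ goes back to Mosolov and Miasnikov \cite{MosMia65}. For particles in anti-plane flow it was developed in \cite{FriEtAl17} and by Iglesias, Mercier and Scherzer \cite{IglMerSch20}, and single particles in three dimensions are treated in \cite{IglEtAl20}. Our starting point is the last example of \cite{IglMerSch20}, in which two random arrays with equally many particles turn out to have different critical yield numbers. For plane flows, the dependence on $\phi$ has been studied numerically in boxes of fixed size, by Koblitz, Lovett and Nikiforakis \cite{KobLovNik18} for rigid discs and by Chaparian and Frigaard \cite{ChaFri21} for bubbles. We are not aware of earlier results on the growth of $Y_c$ with $L$ for random suspensions. In Newtonian fluids, density fluctuations cause a different size effect, the divergence of the velocity variance \cite{CafLuk85,DueGlo22}.

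The exponent $3/4$ was discovered by Leighton and Shor \cite{LeiSho89} in the minimax matching problem; see also \cite{Tal14,DinWir23}. It governs the largest ratio between the noise contained in a planar set and the perimeter of that set. For white noise, Cheng, Otto and Palmieri \cite{CheOttPal26} have recently proved the existence of the leading constant, with consequences for matchings in \cite{CheEtAl26}. By the coarea formula, the anti-plane case of our theorem is a version of the Leighton--Shor theorem. We include it because it is the model of \cite{IglMerSch20} and our proof covers it as well.

The plane case does not follow from these works, which optimize over curves. The plastic dissipation does not control the total variation of the velocity \cite{Orn62}, so level sets give no upper bound. Incompressibility prevents the use of characteristic functions for a lower bound. Our upper bound uses instead a discrete variant of Eldan's stochastic localization \cite{Eld13}, in the form of noisy observations of a random point \cite{ElAMon22}. Our lower bound follows the principle of \cite{AjtKomTus84,LeiSho89} of adding perturbations scale by scale with signs chosen by the noise, and applies it multiplicatively to the strain.

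\paragraph*{Structure of the paper.}\mbox{}\\
Section \ref{sec:model} describes the flows and the random suspensions, and states the main theorem.\\
In Section \ref{sec:relax} we remove the rigidity constraint and collect some probabilistic estimates.\\
Sections \ref{sec:upper} and \ref{sec:lower} contain the upper and the lower bound in two dimensions.\\
Section \ref{sec:3d} treats three dimensions and completes the proof.

\section{The model}\label{sec:model}
We take the particle radius as unit of length. The container is $L\Omega$, where $\Omega\subset\R^d$ is a fixed bounded Lipschitz domain. We may assume $\Omega\subset B_{1/2}$, where $B_r=B(0,r)$. The particles occupy $\Omega_s\subset L\Omega$ and the fluid occupies $\Omega_f=L\Omega\setminus\Omega_s$. We write $u$ for the velocity, extended by zero outside the container, $\omega$ for its component along gravity, and $\dot\gamma(u)$ for the shear rate. We consider three configurations.
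\begin{itemize}
\item In \emph{plane} ($d=2$) and \emph{three-dimensional} ($d=3$) flow,
\[
V=\{u\in H^1_0(L\Omega;\R^d)\mid \div u=0\},\qquad \omega=u_d,\qquad \dot\gamma(u)=\sqrt2\,|\mathcal Eu|,
\]
where $\mathcal Eu=(\nabla u+\nabla u^\top)/2$ and $|\cdot|$ is the Frobenius norm.
\item In \emph{anti-plane} flow ($d=2$), gravity is orthogonal to the plane of $\Omega$. The velocity $u=\omega$ is a scalar in $V=H^1_0(L\Omega)$, and we set $\mathcal Eu=\nabla\omega$ and $\dot\gamma(u)=|\nabla\omega|$.
\end{itemize}

\subsection{Eigenvalue problems}
The plastic dissipation and the admissible velocities are
\[
J(u)=\int\dot\gamma(u),\qquad H_\diamond=\Big\{u\in V\ \Big|\ \dot\gamma(u)=0\text{ in }\Omega_s,\ \int\omega=0\Big\}.
\]
Each particle thus moves rigidly with its own unknown velocity. The condition $\int\omega=0$ is the exchange flow condition of \cite{IglMerSch20} in the anti-plane case, and is automatic in the other two. Let $Y=\tau_Y/((\rho_s-\rho_f)g\hat R)$, where $\rho_s,\rho_f$ are the densities, $g$ is gravity and $\hat R$ is the physical particle radius. The inertialess flow is the minimizer over $H_\diamond$ of
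\[
\frac12\int\dot\gamma(u)^2+YJ(u)-\int_{\Omega_s}\omega .
\]
By homogeneity, this minimizer is zero exactly when $Y\gs Y_c$, where
\begin{equation}\label{eq:Yc}
Y_c=\sup_{u\in H_\diamond}\frac{\int_{\Omega_s}\omega}{J(u)}.
\end{equation}
If the inclusions are round incompressible bubbles, they deform at no cost. The critical yield number of plane or three-dimensional flow is then \cite{ChaFri21}
\[
Y_c^{\rm b}=\sup_{u\in V}\frac{\int_{\Omega_s}\omega}{\int_{\Omega_f}\dot\gamma(u)}.
\]
All such suprema are over fields for which the denominator is not zero.

\subsection{Random suspensions}
Let $\mathcal X$ be a stationary point process in $\R^d$ whose points are at mutual distance at least $2+2\delta$, for some fixed $\delta\in(0,1]$. The set $\Omega_s$ is the union of the balls $B(x,1)$ with $x\in\mathcal X$ and $B(x,1+\delta)\subset L\Omega$. The volume fraction $\phi$ and the density fluctuation $\xi$ are defined by
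\[
\xi=\sum_{x\in\mathcal X}1_{B(x,1)}-\phi,\qquad \E\,\xi=0 .
\]

\begin{definition}
The suspension is \emph{disordered} if, for some $K_0$, the joint cumulants of $\xi$ satisfy
\begin{equation}\label{eq:mix}
\int\big|\cum\big(\xi(0),\xi(x_2),\dots,\xi(x_j)\big)\big|\dd x_2\cdots\mathrm dx_j\ls j!\,K_0^j\qquad\text{for all }j\gs2,
\end{equation}
and if $\sigma^2:=\int\E[\xi(0)\xi(x)]\dd x$ is positive.
\end{definition}

\begin{rem}
Condition \eqref{eq:mix} holds for every process with a finite range of dependence, such as the Mat\'ern hard-core processes of types I and II. Indeed, the cumulant is then at most $2^{j-1}$ times the number of spanning trees on the $j$ points with edges no longer than the range of $\xi$ \cite[Chapter 9]{FerMelNik16}, and there are $j^{j-2}$ labelled trees. It also holds for the equilibrium hard-sphere gas at low density, by the bounds on truncated correlation functions in \cite[Section 4.4]{Rue69}. In these examples $\sigma^2=|B_1|\,\phi\,(1+O(\phi))$ in the dilute limit.
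\end{rem}

We say that an event holds \emph{with high probability} if its probability tends to $1$ as $L\to\infty$, the law of $\mathcal X$ being fixed.

\begin{thm}\label{thm:main}
For a disordered suspension, the following hold with high probability.
\begin{enumerate}
\item[(i)] In plane and in anti-plane flow,
\[
c\,\sigma(\log L)^{3/4}\ls Y_c\ls C\sigma(\log L)^{3/4},
\]
where $C$ is an absolute constant and $c>0$ depends only on $\delta$ and $\Omega$.
\item[(ii)] In three-dimensional flow,
\[
c\,(\log L)^{1/3}\ls Y_c\ls C(\log L)^{1/3},
\]
where $c,C>0$ depend only on $\delta$, $\Omega$ and the law of $\mathcal X$.
\end{enumerate}
In plane and three-dimensional flow the same bounds hold for $Y_c^{\rm b}$, with $C$ allowed to depend on $\delta$.
\end{thm}

\begin{rem}
Equivalently, for large $Y$ the size $L$ at which the fluid ceases to hold the suspension satisfies $\log L\asymp(Y/\sigma)^{4/3}$ in two dimensions and $\log L\asymp Y^3$ in three. The effect is due to disorder. For a periodic array the load is the divergence of a bounded periodic stress, and $Y_c$ stays bounded. We do not prove that $Y_c/(\log L)^{3/4}$ or $Y_c/(\log L)^{1/3}$ converges.
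\end{rem}

From now on $c,C$ denote positive absolute constants, while $c_*,C_*$ may depend on $\delta$, $\Omega$ and the law of $\mathcal X$. We always take $L$ large in terms of these data. We write $\ip{f}{g}=\int fg$.

\section{Relaxed problem and basic estimates}\label{sec:relax}
We compare \eqref{eq:Yc} with the problem in which the particles keep their weight but lose their rigidity:
\[
S_L=\sup_{u\in V}\frac{\ip{\xi}{\omega}}{J(u)} .
\]

\subsection{Removing the rigidity constraint}
For divergence-free fields $\Delta u=2\div\mathcal Eu$. Hence, in all three configurations,
\begin{equation}\label{eq:kernel}
\omega=K*\mathcal Eu,\qquad\text{and so}\qquad \|\omega\|_1\ls CLJ(u),
\end{equation}
where $K$ is smooth outside the origin and homogeneous of degree $1-d$. We also use two classical facts on a bounded connected Lipschitz domain $A$, with $d'=d/(d-1)$.
\begin{itemize}
\item For $u\in H^1(A)$ there is a rigid motion $r$ with $\|u-r\|_{L^{d'}(A)}\ls C_A\|\mathcal Eu\|_{L^1(A)}$ \cite[Chapter II]{Tem85}. In the scalar case $r$ is a constant.
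\item For $f\in L^2(A)$ with zero mean, Bogovskii's operator gives $b\in H^1_0(A;\R^d)$ with $\div b=f$ and $\|b\|_{W^{1,d'}}\ls C_A\|f\|_{L^{d'}}$ \cite[Section III.3]{Gal11}.
\end{itemize}

\begin{prop}\label{prop:relax}
There are $c_{\delta,\Omega}>0$ and random variables $Z_L$, bounded in probability, such that
\[
c_{\delta,\Omega}\,S_L-Z_L\ls Y_c\ls S_L+C_* .
\]
In plane and three-dimensional flow, moreover, $Y_c\ls Y_c^{\rm b}\ls C_\delta(Y_c+1)$.
\end{prop}

\begin{proof}
In $L\Omega$, the functions $1_{\Omega_s}-\phi$ and $\xi$ differ only within distance $3$ of the boundary. Cover this layer, with bounded overlap, by balls $B$ of radius $4$ centred on the boundary. Any $u\in V$ vanishes on a fixed fraction of $B$, and the $L^1(B)$ norm of an affine function is controlled by its $L^1$ norm on such a subset. The first fact above therefore gives $\int_B|u|\ls C_*\int_B\dot\gamma(u)$. Thus
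\begin{equation}\label{eq:layer}
\Big|\int_{\Omega_s}\omega-\ip\xi\omega\Big|\ls C_*J(u)\qquad\text{if }u\in V\text{ and }\int\omega=0,
\end{equation}
which implies $Y_c\ls S_L+C_*$.

Let $x_i$ be the particle centres, let $A_i=B(x_i,1+\delta)\setminus\overline{B(x_i,1)}$, and let $\eta_i\in C_c^\infty(B(x_i,1+\delta))$ be translates of one function, with $\eta_i=1$ on $B(x_i,1)$. In the vectorial cases, let $r_i$ be the rigid motion associated with $u\in V$ on $A_i$. The function $\div(\eta_i(r_i-u))=\nabla\eta_i\cdot(r_i-u)$ vanishes outside $A_i$ and has zero mean, so it equals $\div b_i$ with $b_i\in H_0^1(A_i;\R^d)$ as above. The field
\[
\tilde u=u+\sum_i\big(\eta_i(r_i-u)-b_i\big)
\]
belongs to $H_\diamond$, and $J(\tilde u)+\|\tilde u-u\|_{L^1(\Omega_f)}\ls C_\delta\int_{\Omega_f}\dot\gamma(u)$. Since $\int(\tilde\omega-\omega)=0$,
\[
\int_{\Omega_s}\omega=\int_{\Omega_s}\tilde\omega+\int_{\Omega_f}(\tilde\omega-\omega)\ls C_\delta(Y_c+1)\int_{\Omega_f}\dot\gamma(u).
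\]
Hence $Y_c^{\rm b}\ls C_\delta(Y_c+1)$. Clearly $Y_c\ls Y_c^{\rm b}$, and $S_L\ls Y_c^{\rm b}+C_*$ by \eqref{eq:layer}.

In the anti-plane case define $\tilde\omega$ by the same formula, with $b_i=0$ and $r_i$ the mean of $\omega$ on $B(x_i,1+\delta)$. Then $J(\tilde\omega)+\|\tilde\omega-\omega\|_1\ls C_\delta J(\omega)$. To restore the exchange condition, fix $\Psi\in C_c^\infty(\Omega)$ with integral $1$ and put $\omega_0=L^{-1}\Psi(\cdot/L)$, so that $\int\tilde\omega_0=L+O(1)$. If $J(\omega)=1$, then by \eqref{eq:kernel} there is $|s|\ls C$ with $\omega'=\tilde\omega-s\tilde\omega_0\in H_\diamond$. We have $J(\omega')\ls C_{\delta,\Omega}$ and $\ip\xi{\omega'}\gs\ip\xi\omega-C_*-C|\ip\xi{\omega_0}|$. By \eqref{eq:mix}, $\Var\ip\xi{\omega_0}\ls C_*\|\omega_0\|_2^2\ls C_*$, and \eqref{eq:layer} concludes the proof.
\end{proof}

\subsection{Fluctuations of the density}
\begin{lem}\label{lem:cum}
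Let $f$ be real, bounded and compactly supported, and let $\mathcal V(f)=\Var\ip\xi f$.
\begin{enumerate}
\item[(a)] $\mathcal V(f)\ls C_*\|f\|_2^2$. If $f\in H^1$, then $\big|\mathcal V(f)-\sigma^2\|f\|_2^2\big|\ls\frac12\sigma^2\|f\|_2^2+C_*\|\nabla f\|_2^2$.
\item[(b)] If $\|f\|_\infty\ls c_*$ and $z\in\{1,\ii\}$, then $\E e^{z\ip\xi f}=\exp(\frac12z^2\mathcal V(f)+R)$ with $|R|\ls C_*\|f\|_\infty\|f\|_2^2$.
\item[(c)] $\P\big(|\ip\xi f|> C_*(\sqrt\tau\|f\|_2+\tau\|f\|_\infty)\big)\ls2e^{-\tau}$ for all $\tau>0$.
\end{enumerate}
\end{lem}

\begin{proof}
The Fourier transform of the covariance of $\xi$ is bounded, continuous and equal to $\sigma^2$ at the origin, which gives (a). By \eqref{eq:mix} and $2|f(x_1)f(x_2)|\ls f(x_1)^2+f(x_2)^2$, the $j$-th cumulant of $\ip\xi f$ is at most $j!K_0^j\|f\|_\infty^{j-2}\|f\|_2^2$ in modulus. If $\|f\|_\infty\ls1/(2K_0)$, the cumulant series converges for $|z|<2$, and (b) follows. Part (c) follows from (a), (b) and the exponential Chebyshev inequality.
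\end{proof}

Fix $\Upsilon\in C_c^\infty(B_2;[0,1])$ with $\Upsilon=1$ on $B_1$, and let $\xi^L=\Upsilon(\cdot/L)\,\xi$.

\begin{lem}\label{lem:sup}
Let $K'$ be a kernel with $|K'(x)|+|x||\nabla K'(x)|\ls C|x|^{1-d}$, possibly depending on $L$. Put $s=(\log L)^{1/d}$ and $v=\int_{|x|>s}|K'|^2$. With high probability,
\[
\sup_{x\in B_L}\Big|\int\xi^L(y)K'(y-x)\dd y\Big|\ls C_*\big(s+\sqrt{v\log L}\big).
\]
\end{lem}

\begin{proof}
The region $|y-x|\ls s$ contributes at most $Cs$, because $|\xi|\ls1$. To the rest we apply Lemma \ref{lem:cum}(c) with $\tau=7\log L$, noting that $s^{1-d}\log L=s$. This proves the bound on an $L^{-1}$-net of $B_L$ with at most $CL^{6}$ points. Moving $x$ by at most $L^{-1}$ changes the integral by at most $CL^{-1}\log L$.
\end{proof}

\section{The upper bound in two dimensions}\label{sec:upper}
\begin{thm}\label{thm:upper}
In plane and in anti-plane flow, $S_L\ls C\sigma(\log L)^{3/4}$ with high probability.
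\end{thm}

We treat both flows together. Identify $\R^2$ with $\mathbb C$ and let $\D=\partial_1+\ii\partial_2$. In the anti-plane case put $q=1$ and $\psi=\omega$. In the plane case put $q=2$ and write $u=(-\partial_2\psi,\partial_1\psi)$ with a compactly supported stream function $\psi$. In both cases
\begin{equation}\label{eq:psi}
\omega=\partial_1^{q-1}\psi,\qquad\dot\gamma(u)=|\mu|,\qquad\text{where }\mu:=\D^q\psi .
\end{equation}
By mollification, it suffices to bound $\ip{\xi^L}\omega$ for real $\psi\in C_c^\infty(B_L)$ with $\int|\mu|=1$. In this section $\mu$ is viewed as an $\R^2$-valued function. We write $e_\alpha=(\cos\alpha,\sin\alpha)$ and $e_\alpha^\perp=e_{\alpha+\pi/2}$.

The idea is as follows. There are $n\approx\log_2L$ dyadic scales. We construct a martingale, bounded by $1$, which records the local mean direction of $\mu$ on these scales, so that its typical increment is at most $\theta=n^{-1/2}$. Where the direction of $\mu$ is known up to $\theta$, the flow is nearly invariant along a slip line. It then responds only to frequencies of $\xi$ in a cone of aperture $\theta$, and gains $\theta^{1/2}$ per scale. This suggests the total $n\theta^{1/2}=n^{3/4}$. The proof has two parts:
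\begin{enumerate}
\item We bound the work of $\xi$ on any flow by a quadratic form in $\xi$, evaluated along a slowly varying sequence of directions.
\item We bound this quadratic form simultaneously for all positions and all sequences.
\end{enumerate}

\subsection{Scales and slip directions}
Let $\ell_k=2^{-k}L$, let $n$ be the largest integer with $\ell_n\gs\log L$, and put $r=\ell_n$ and $\theta=n^{-1/2}$. Note that $\log L\ls n\ls2\log L$. Let $\eta$ be a radial Schwartz function with $0\ls\hat\eta\ls1$, $\hat\eta=1$ near $0$ and $\operatorname{supp}\hat\eta\subset B_1$, and let $\eta_r=r^{-2}\eta(\cdot/r)$. Divide the directions modulo $\pi$ into eight sectors and fix one of them, centred at $\alpha_0$. For $0\ls k<n$ define
\[
\Gamma_k=\Big\{\zeta\ \Big|\ 1\ls\ell_k|\zeta|<2,\ \arg\zeta\in\alpha_0+\big[-\tfrac\pi{16},\tfrac\pi{16}\big)+\pi\Z\Big\},\qquad
\hat\xi_k=1_{\Gamma_k}\,\widehat{\xi^L*\eta_r}.
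\]
The next lemma attaches a slip direction $t(a)$ to each strain $a$. The derivative of the velocity in this direction involves only the component of $\mu$ orthogonal to $a$.

\begin{lem}\label{lem:slip}
There is a map $a\mapsto t(a)$ from $\R^2$ to the unit circle such that
\begin{equation}\label{eq:lip}
|a|\,|t(a)-t(a')|\ls\pi|a-a'|,
\end{equation}
and with the following property. For each $k$ there is a real Schwartz function $\omega_k$, with $\hat\omega_k=\hat\omega$ on $\Gamma_k$, such that for all $a$
\[
\omega_k=\ell_k\,\kappa_k*\mu,\qquad\partial_{t(a)}\omega_k=\kappa_{k,a}*\mu .
\]
Here $\kappa*\mu(x)=\int\kappa(y)\cdot\mu(x-y)\dd y$, and the kernels are $\R^2$-valued and satisfy
\begin{equation}\label{eq:decay}
a\cdot\kappa_{k,a}=0,\qquad|\kappa_k(y)|+|\kappa_{k,a}(y)|\ls C\ell_k^{-2}\exp\big(-c(|y|/\ell_k)^{2/3}\big).
\end{equation}
\end{lem}

A \emph{path} is a sequence $\mathbf a=(a_0,\dots,a_{n-1})$ in $\theta\Z^2\cap B_2$. With $a_{-1}=0$, its \emph{cost} is
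\[
\mathcal H(\mathbf a)=n+\sum_{k=0}^{n-1}\log\big(1+|a_k-a_{k-1}|/\theta\big).
\]
Given a path, put $t_k=t(a_k)$, and define norms $|\cdot|_k$ and positive symmetric matrices $A_k$ by
\[
|y|_k^2=|A_ky|^2=\ell_k^{-2}\sum_{i=0}^k2^{i-k}\big((t_i^\perp\cdot y)^2+\theta^2|y|^2\big).
\]
They depend only on $a_0,\dots,a_k$, and
\begin{equation}\label{eq:norms}
|y|_i\ls2^{(i-k)/2}|y|_k\quad(i\ls k),\qquad\max\big(|t_k^\perp\cdot y|,\theta|y|\big)\ls\ell_k|y|_k\ls2|y| .
\end{equation}
We split $\xi_k$ into a part that is nearly constant along $t_k$ and a derivative along $t_k$:
\begin{equation}\label{eq:split}
\xi_k=\ell_k^{-1}g_k+\partial_{t_k}h_k,\qquad
\hat g_k=\ell_k\hat\xi_k\,1_{\{|a_k|\ell_k|t_k\cdot\zeta|\ls\theta\}},\qquad
\hat h_k=\frac{\hat\xi_k}{\ii\,t_k\cdot\zeta}\,1_{\{|a_k|\ell_k|t_k\cdot\zeta|>\theta\}} .
\end{equation}
The functions $g_k,h_k$ are real, smooth and bounded. Let $F_k=(g_k,h_k)$. Using the probability densities $p(z)=\frac2\pi(1+|z|^2)^{-3}$ and $p_k=\ell_k^{-2}p(\cdot/\ell_k)$, we set $Q=\sum_{k<n}Q_k$, where
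\begin{align*}
Q_k(x,\mathbf a)=\int\Big[&\theta^{-1}|a_k|^2g_k(x+y)^2+\theta|F_k(x+y)|^2\\
&+\theta\sum_{j=k}^{n-1}2^{(j-k)/4}\int\big|F_k(x+y+A_j^{-1}z)-F_k(x+y)\big|^2p(z)\dd z\Big]p_k(y)\dd y .
\end{align*}
The two parts of the proof are the following lemmas. In the first, $\xi$ is fixed and $\bE$ denotes expectation on an auxiliary probability space.

\begin{lem}\label{lem:mart}
For every real $\psi\in C_c^\infty(B_L)$ with $\int|\mu|=1$, there are a random point $X\in B_L$ and a random path $\mathbf a$ such that
\[
\bE\,\mathcal H(\mathbf a)\ls Cn\qquad\text{and}\qquad\sum_{k<n}|\ip{\xi_k}\omega|\ls C\theta^{-1/2}\big(\bE\,Q(X,\mathbf a)\big)^{1/2}.
\]
\end{lem}

\begin{lem}\label{lem:quad}
With high probability, $Q(x,\mathbf a)\ls C\sigma^2\mathcal H(\mathbf a)$ for all $x\in B_L$ and all paths $\mathbf a$.
\end{lem}

We first deduce the theorem, and then prove the three lemmas.

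\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textbf{Step 1. Extreme frequencies.} By \eqref{eq:kernel}, $\ip{\xi^L-\xi^L*\eta_r}\omega=\ip{\xi^L}{K'*\mathcal Eu}$ with $K'=K-K*\eta_r$. By scaling, $|K'(x)|\ls C|x|^{-1}\min(1,r/|x|)$ and $|\nabla K'(x)|\ls C|x|^{-2}$. Lemma \ref{lem:sup} applies with $v\ls C\log r$, and bounds this term by $C_*\sqrt{\log L\,\log\log L}$, uniformly in $\psi$.

The frequencies $|\zeta|<1/L$ of $\xi^L*\eta_r$ contribute at most $CL\int_{|\zeta|<1/L}|\widehat{\xi^L}|$, because $\|\omega\|_1\ls CL$. This quantity has bounded expectation, since $\E|\widehat{\xi^L}(\zeta)|\ls C_*L$ by Lemma \ref{lem:cum}(a).

\textbf{Step 2. Intermediate frequencies.} What remains is the sum over the eight sectors of $\sum_k\ip{\xi_k}\omega$. On the event of Lemma \ref{lem:quad}, Lemma \ref{lem:mart} bounds each of these sums by $C\theta^{-1/2}\sigma n^{1/2}=C\sigma n^{3/4}$, for all $\psi$ at once.
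\end{proof}

\subsubsection{Proof of Lemma \ref{lem:slip}}
\begin{proof}
Let $\Lambda$ be a $\pi$-periodic $1$-Lipschitz function with $\Lambda(s)=s$ for $|s|\ls\pi/4$. Write $a=|a|e_\beta$, with $\beta=0$ if $a=0$, and define
\[
\alpha_a=\alpha_0+\Lambda(\beta-q\alpha_0)/q,\qquad t(a)=e_{\alpha_a}^\perp .
\]
For $a,a'\neq0$, the distance $|t(a)-t(a')|$ is at most the angle between $a$ and $a'$, which is at most $\pi|a-a'|/|a|$. This gives \eqref{eq:lip}, the other cases being trivial.

At $\zeta=|\zeta|e_\alpha$ we have $\hat\mu=(\ii|\zeta|)^q\hat\psi\,e_{q\alpha}$ and $\hat\omega=(\ii|\zeta|\cos\alpha)^{q-1}\hat\psi$. Therefore
\begin{equation}\label{eq:mult}
\hat\omega=\frac{\cos^{q-1}\alpha}{\ii|\zeta|}\,e_{q\alpha}\cdot\hat\mu,\qquad
\widehat{\partial_{t(a)}\omega}=\cos^{q-1}\alpha\,\frac{\sin(\alpha-\alpha_a)}{\sin(q\alpha-\beta)}\,e_\beta^\perp\cdot\hat\mu .
\end{equation}
Let $\Gamma$ be the set where $\frac12\ls|\zeta|\ls4$ and $|\alpha-\alpha_0|\ls\pi/12$ modulo $\pi$. We check that the quotient of sines is uniformly regular on $\Gamma$.

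If $\beta-q\alpha_0$ is within $\pi/4$ of $\pi\Z$, then $\beta=q\alpha_a$ modulo $\pi$. The quotient is then $\pm1$ for $q=1$. For $q=2$ it is $\pm1/(2\cos(\alpha-\alpha_a))$, with $|\alpha-\alpha_a|\ls\pi/12+\pi/8$ modulo $\pi$. In the remaining case, $q\alpha-\beta$ stays at distance at least $\pi/4-\pi/6$ from $\pi\Z$. Thus both multipliers in \eqref{eq:mult} extend holomorphically to a fixed complex neighbourhood of $\Gamma$, with bounds independent of $a$.

Choose a real even cutoff $\Phi$ of Gevrey class $3/2$, supported in $\Gamma$ and equal to $1$ on the set $\ell_k\Gamma_k$, which does not depend on $k$. Put $\hat\omega_k=\Phi(\ell_k\zeta)\hat\omega$. The products of $\Phi$ with the two multipliers have derivatives of order $j$ bounded by $C^{j+1}(j!)^{3/2}$. Their inverse Fourier transforms are therefore bounded by $\inf_jC^{j+1}(j!)^{3/2}|y|^{-j}\ls C\exp(-c|y|^{2/3})$. They are real, because the first multiplier is odd and imaginary and the second is even and real. The second is parallel to $e_\beta^\perp$. Rescaling by $\ell_k$ gives \eqref{eq:decay}.
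\end{proof}

\subsubsection{Proof of Lemma \ref{lem:mart}}
\begin{proof}
\textbf{Step 1. The martingale.} Let $X$ have density $|\mu|$, and let $\nu=\mu(X)/|\mu(X)|$. Let $N_0,\dots,N_{n-1}$ have density $p$ and be independent of each other and of $X$. For $k=0,\dots,n-1$ define in turn
\[
m_k=\bE[\nu\mid Z_0,\dots,Z_{k-1}],\qquad a_k=\text{a point of $\theta\Z^2$ nearest to }m_k,\qquad Z_k=X+A_k^{-1}N_k .
\]
We fix Borel versions with $|m_k|\ls1$, so that $m_k$, $a_k$ and $A_k$ are functions of $(Z_0,\dots,Z_{k-1})$. In particular, $N_k$ is independent of $(X,Z_0,\dots,Z_{k-1},a_0,\dots,a_k)$. Put $m_n=\nu$, write $\|\cdot\|$ for the $L^2$ norm with respect to $\bE$, and let $\Delta_j=\|m_{j+1}-m_j\|$. Since $(m_k)$ is a martingale in the unit disc,
\begin{equation}\label{eq:budget}
\sum_{j<n}\Delta_j^2\ls1 .
\end{equation}
We have $m_0=\int\mu=0$ and $|a_k-m_k|\ls\theta$. Hence $\bE\mathcal H(\mathbf a)\ls3n+\theta^{-1}\sum_j\Delta_j\ls4n$.

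\textbf{Step 2. Localization.} Fix $k$, and write $\ell=\ell_k$ and $t=t_k$. The joint density of $X$ and $(Z_0,\dots,Z_{k-1})$ at $(x,z)$ is $|\mu(x)|W(x)$, where
\[
W(x)=W_z(x)=\prod_{i<k}\det A_i\;p\big(A_i(z_i-x)\big),\qquad\int W_z(x)\dd z=1\quad\text{for all }x\in\R^2 .
\]
(For $k=0$, $W=1$ and there is no variable $z$.) For fixed $z$, the splitting \eqref{eq:split}, an integration by parts and Lemma \ref{lem:slip} give
\[
\int W\xi_k\,\omega_k=\int W\big(g_k-\ell h_k\,\partial_t\log W\big)\frac{\omega_k}\ell-\int Wh_k\,\partial_t\omega_k=\int W\,\mu\cdot H,
\]
where the function $H=H_z$ is
\begin{equation}\label{eq:H}
H(x)=\int\frac{W(x+y)}{W(x)}\Big[\big(g_k-\ell h_k\,\partial_t\log W\big)(x+y)\,\kappa_k(y)-h_k(x+y)\,\kappa_{k,a_k}(y)\Big]\dd y .
\end{equation}
We will see that $H$ is bounded uniformly in $z$. Since $\ip{\xi_k}\omega=\ip{\xi_k}{\omega_k}$, integrating in $z$ yields
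\begin{equation}\label{eq:rep}
\ip{\xi_k}\omega=\bE[\nu\cdot H(X)],
\end{equation}
where from now on $z=(Z_0,\dots,Z_{k-1})$.

\textbf{Step 3. Estimates for $H$.} The first and second derivatives of $\log p$ are bounded, and
\[
|\log p(v+y)-\log p(v)|\ls6\log(1+|y|)\ls6|y|^{1/2}.
\]
Summing over $i<k$ by means of \eqref{eq:norms}, we obtain
\begin{equation}\label{eq:W}
\frac{W(x+y)}{W(x)}\ls e^{C(|y|/\ell)^{1/2}},\qquad|y\cdot\nabla\log W|\ls C|y|_k,\qquad|y\cdot(\nabla^2\log W)\,y'|\ls C|y|_k|y'|_k .
\end{equation}
In particular $|\ell\,\partial_t\log W|\ls C$. Moreover, with respect to $|\cdot|_k$, the functions $\ell\,\partial_t\log W$ and $x\mapsto\log(W(x+y)/W(x))$ have Lipschitz constants at most $C$ and $C|y|/\ell$ respectively. The decay in \eqref{eq:decay} dominates the growth in \eqref{eq:W}. Consequently $H(x)=\int B(x,y)F_k(x+y)\dd y$, with matrices $B$ satisfying
\[
|B(x,y)|\ls Cp_k(y),\qquad|B(x',y)-B(x,y)|\ls Cp_k(y)\,|x'-x|_k .
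\]
For $k\ls j<n$ we have $|Z_j-X|_k\ls2^{(k-j)/2}|N_j|$, and so
\[
|H(Z_j)-H(X)|\ls C\int\Big(\big|F_k(X+y+A_j^{-1}N_j)-F_k(X+y)\big|+2^{(k-j)/2}|N_j|\,|F_k(X+y)|\Big)p_k(y)\dd y .
\]
Let $R_k=(\bE\,Q_k(X,\mathbf a))^{1/2}$. The variable $N_j$ is square integrable and independent of $(X,a_0,\dots,a_j)$. Jensen's inequality and the definition of $Q_k$ therefore give
\begin{equation}\label{eq:pred}
\|H(X)\|\ls C\theta^{-1/2}R_k,\qquad\|H(Z_j)-H(X)\|\ls C\,2^{-(j-k)/8}\,\theta^{-1/2}R_k .
\end{equation}

The component of $H$ along $a_k$ is smaller, because the last term of \eqref{eq:H} does not contribute to it. Using $|\partial_t\log W|\ls C|t|_k$, we find
\[
|a_k\cdot H(X)|\ls C\theta^{-1/2}Q_k(X,\mathbf a)^{1/2}\big(\theta+|a_k|\,\ell\,|t|_k\big).
\]
Since $|t_i^\perp\cdot t_k|\ls|t_k-t_i|$, the definition of $|\cdot|_k$ and \eqref{eq:lip} show that
\[
|a_k|\,\ell\,|t|_k\ls|a_k|\sum_{i\ls k}2^{(i-k)/2}\big(|t_k-t_i|+\theta\big)\ls C\theta+C\sum_{j<k}2^{(j-k)/2}|m_{j+1}-m_j| .
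\]
Together with $|m_k-a_k|\ls\theta$ and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:drift}
\bE|m_k\cdot H(X)|\ls C\theta^{-1/2}R_k\Big(\theta+\sum_{j<k}2^{(j-k)/2}\Delta_j\Big).
\end{equation}

\textbf{Step 4. Summation.} Insert $\nu=m_k+\sum_{j=k}^{n-1}(m_{j+1}-m_j)$ in \eqref{eq:rep}. For $j>k$, the variable $H(Z_{j-1})$ is a function of $Z_0,\dots,Z_{j-1}$. It is thus orthogonal to $m_{j+1}-m_j$, and may be subtracted from $H(X)$ in the $j$-th term. By \eqref{eq:pred} and \eqref{eq:drift},
\[
|\ip{\xi_k}\omega|\ls C\theta^{-1/2}R_k\Big(\theta+\sum_{j<n}2^{-|j-k|/8}\Delta_j\Big).
\]
By \eqref{eq:budget}, Young's convolution inequality and $n\theta^2=1$, the squares of the parentheses sum over $k$ to at most $C$. The Cauchy--Schwarz inequality in $k$ finishes the proof.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:quad}}
\begin{proof}
\textbf{Step 1. Traces.} Fix $x$ and $\mathbf a$. Then $Q_k=\ip{T_k\xi^L}{\xi^L}$ for a deterministic nonnegative operator $T_k$ on real $L^2(\R^2)$. If a Fourier multiplier $M$ is applied to $\xi^L$, the square of the value at a point is a quadratic form of trace $(2\pi)^{-2}\int|M|^2$. We use this for the three terms of $Q_k$, writing $s=\ell_k|t_k\cdot\zeta|\in[0,2]$.

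The trace of $g_k(x+y)^2$ is at most $C\min(1,\theta/|a_k|)$. The multiplier of $F_k$ is supported in $\Gamma_k$ and bounded by $C\ell_k/(s+\theta)$, so the trace of $|F_k(x+y)|^2$ is at most $C/\theta$. For an increment of $F_k$ by a vector $w$, we use that on $\Gamma_k$
\[
|e^{\ii\zeta\cdot w}-1|^2\ls C\min\big(1,s^2|w|^2/\ell_k^2\big)+C|t_k^\perp\cdot w|/\ell_k .
\]
Integrating against $(s+\theta)^{-2}\dd s$ and using \eqref{eq:norms}, we bound the trace of the squared increment by
\[
C\frac{|w|}{\ell_k}+C\frac{|t_k^\perp\cdot w|}{\theta\ell_k}\ls C\frac{|w|_k}\theta .
\]
Since $|A_j^{-1}z|_k\ls2^{(k-j)/2}|z|$, it follows that $\operatorname{tr}T_k\ls C_0$ for an absolute constant $C_0$. The operators $T_k$ act on the disjoint frequency sets $\Gamma_k$. Hence $T=C_0^{-1}\sum_kT_k$ satisfies $\|T\|\ls1$ and $\operatorname{tr}T\ls n$.

\textbf{Step 2. A tail bound.} Let $f$ be real, with $\|f\|_2\ls1$ and spectrum in $\overline{B_{1/r}}$. Then $f'=\Upsilon(\cdot/L)f$ satisfies $\|f'\|_\infty+\|\nabla f'\|_2\ls C/r\ls C/n$. Lemma \ref{lem:cum}(a),(b) gives $\E e^{\lambda\ip\xi{f'}}\ls e^{2\lambda^2\sigma^2}$ for $0\ls\lambda\ls n^{2/3}/\sigma$ and $L$ large. Taking $\lambda=\tau/(4\sigma)$, we get
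\begin{equation}\label{eq:lin}
\P\big(\ip{\xi^L}f\gs\sigma\tau\big)\ls e^{-\tau^2/8}\qquad\text{for }0\ls\tau\ls n^{2/3}.
\end{equation}
Let now $G$ be a centred Gaussian element of $L^2$ with covariance $T$, independent of $\xi$. Its spectrum lies in $\overline{B_{1/r}}$. The mean of $e^{\|G\|_2^2/4}$ is $\det(1-T/2)^{-1/2}\ls e^{n/2}$, so $\|G\|_2\ls4\sqrt n$ except with probability at most $e^{-n}$.

Given $\xi$, the variable $\ip{\xi^L}G$ is Gaussian with variance $Q/C_0$. A standard Gaussian exceeds $\sqrt n$ with probability at least $2e^{-n}$. Therefore, whenever $Q\gs16C_0\sigma^2\tau^2$, the event
\[
\big\{\ip{\xi^L}G\gs4\sigma\tau\sqrt n,\quad\|G\|_2\ls4\sqrt n\big\}
\]
has conditional probability at least $e^{-n}$. Given $G$ instead, it has probability at most $e^{-\tau^2/8}$ by \eqref{eq:lin}. Thus
\begin{equation}\label{eq:tail}
\P\big(Q(x,\mathbf a)\gs16C_0\sigma^2\tau^2\big)\ls e^{n-\tau^2/8}\qquad\text{for }0\ls\tau\ls n^{2/3}.
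\end{equation}

\textbf{Step 3. All points and paths.} Take $\tau^2=C_1\mathcal H(\mathbf a)$ with $C_1\gs24$. This is allowed for large $L$, because $\mathcal H\ls Cn\log n$. We have
\[
\sum_{\mathbf a}e^{-3(\mathcal H(\mathbf a)-n)}\ls\Big(\sum_{z\in\Z^2}(1+|z|)^{-3}\Big)^n\ls C^n .
\]
Summing \eqref{eq:tail} over all paths and over an $L^{-4}$-net of $B_L$ gives at most $L^{10}C^ne^{-C_1n/8}$. This tends to zero if the absolute constant $C_1$ is large. Finally, $\|\xi^L\|_2\ls CL$ implies $|F_k|+|\nabla F_k|\ls C\theta^{-1/2}L$, and so $|\nabla_xQ|\ls L^3$. The bound therefore extends from the net to $B_L$.
\end{proof}

\section{The lower bound in two dimensions}\label{sec:lower}
\begin{thm}\label{thm:lower}
In plane and in anti-plane flow, $S_L\gs c\,\sigma(\log L)^{3/4}$ with high probability.
\end{thm}

We keep the notation \eqref{eq:psi}, but now regard $\D^q\psi$ as a complex number. In this section $n$ is the largest perfect square not exceeding $c_0\log L$, where $c_0$ is a small absolute constant, and again $\theta=n^{-1/2}$. Starting from a uniform shear, we perturb the flow $n$ times on thin rectangles aligned with its current slip lines. Each perturbation redistributes the shear rate by a factor of order one, but increases the dissipation only by a factor $1+O(\theta^2)$.

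\subsection{A cascade of tubes}
Fix a nonzero real $P\in W^{q,\infty}$ with compact support in $(0,1)^2$, which is a polynomial of degree at most $q$ on each triangle of a finite triangulation of the unit square. For $q=1$ one can take a pyramid. For $q=2$ one can take a rescaled Zwart--Powell element, which is a compactly supported $C^1$ quadratic spline \cite{BooHolRie93}. We normalize $P$ so that its derivatives of order $q$ are bounded by $1/8$. The function $\chi=(\partial_1+\ii\theta\partial_2)^qP$ is constant on each triangle, has zero mean, and satisfies $|\chi|\ls1/2$ and $|\operatorname{Im}\chi|\ls\theta/4$. Hence
\begin{equation}\label{eq:chi}
|1\pm\chi|\ls1\pm\operatorname{Re}\chi+\theta^2/16,\qquad|\arg(1\pm\chi)|\ls\theta .
\end{equation}

A \emph{tube} of angle $\alpha=\alpha_T$ and width $\ell=\ell_T$ is a rectangle
\[
T=\big\{x=x_T+\ell y_1e_\alpha+\theta^{-1}\ell y_2e_\alpha^\perp\ \big|\ y\in(0,1)^2\big\},
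\]
together with a weight $\rho_T>0$. Put $P_T(x)=\ell^qP(y)$, $f_T=\partial_1^{q-1}P_T$ and $\bar f_T=f_T/\|f_T\|_2$. Since $\D=e^{\ii\alpha}(\partial_{e_\alpha}+\ii\partial_{e_\alpha^\perp})$, we have
\begin{equation}\label{eq:DP}
\D^qP_T(x)=e^{\ii q\alpha}\chi(y).
\end{equation}
Moreover $f_T(x)=\ell f(y)$, where $f=P$ if $q=1$ and $f=\cos\alpha\,\partial_1P-\theta\sin\alpha\,\partial_2P$ if $q=2$. Because $P$ has compact support, $\partial_1P$ and $\partial_2P$ are linearly independent, and $f$ lies in a fixed finite-dimensional space containing no nonzero affine function. Using $|T|=\ell^2/\theta$ and $|\cos\alpha|\gs\cos q\alpha$, we conclude that
\begin{gather}
\|f_T\|_2\gs c\,\theta^{1/2}|T|\cos q\alpha,\qquad\|\bar f_T\|_\infty+\|\nabla\bar f_T\|_2\ls C/\ell,\label{eq:fT}\\
\|\bar f_T-g\|_{L^2(T)}\gs c\qquad\text{for every affine function }g.\label{eq:affine}
\end{gather}

Given a tube $T$ and a sign $\epsilon$, we define its \emph{children} as follows. On each triangle of $T$ write $1+\epsilon\chi=\varrho e^{\ii q\beta}$ with $\varrho>0$ and $|\beta|\ls\theta$, and put $\alpha'=\alpha+\beta$. Up to a translation, the coordinates $y'=\ell^{-1}(e_{\alpha'}\cdot x,\ \theta e_{\alpha'}^\perp\cdot x)$ are related to $y$ by
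\[
y'=\begin{pmatrix}\cos\beta&\theta^{-1}\sin\beta\\-\theta\sin\beta&\cos\beta\end{pmatrix}y .
\]
This matrix has determinant $1$ and entries bounded by $1$. In the coordinates $y'$ the triangle therefore has bounded perimeter. We partition it, up to a null set, into the maximal dyadic squares that it contains. These squares are tubes of angle $\alpha'$. We give them the weight $\varrho\rho_T$ and call them children of $T$. Those of side $2^{-i}$ lie within $C2^{-i}$ of the boundary of the triangle, so they fill at most a fraction $C2^{-i}$ of $T$. Consequently
\begin{equation}\label{eq:whitney}
\sum_{T'\text{ child of }T}|T'|\,\ell_{T'}^{-1/2}\ls C_2\,|T|\,\ell_T^{-1/2}
\end{equation}
with an absolute constant $C_2$.

Let $U$ be an axis-parallel square of side $\lambda L$, with $\lambda=\lambda(\Omega)>0$, whose concentric double lies in $L\Omega$. By rescaling a fixed function we find $\psi_0\in C_c^\infty(L\Omega)$ such that
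\[
\D^q\psi_0=1\text{ on }U,\qquad\|\D^q\psi_0\|_1+\|\partial_1^{q-1}\psi_0\|_2\ls C|U| .
\]
Let $\mathcal T_0$ be the partition of $U$ into $1/\theta$ tubes of angle $0$, width $\theta\lambda L$ and weight $1$. Given $\mathcal T_j$, let $\epsilon_T\in\{\pm1\}$ be the sign of $\ip\xi{f_T}$ for $T\in\mathcal T_j$, with $\epsilon_T=1$ if this number is zero. Let $\mathcal T_{j+1}$ be the set of all resulting children, and put
\[
\psi_{j+1}=\psi_j+\sum_{T\in\mathcal T_j}\epsilon_T\,\rho_T\,P_T .
\]
The summands have disjoint supports and $\rho_T\ls2^j$. Thus $\psi_n\in W^{q,\infty}$, and it defines a velocity $u\in V$.

Call a tube \emph{bad} if $|\ip\xi{\bar f_T}|<\eps\sigma$, and \emph{good} otherwise. Let $b(x)$ be the number of $j<n$ for which $x$ lies in a bad tube of $\mathcal T_j$.

\begin{lem}\label{lem:bad}
There are absolute constants $c_0,\eps>0$ such that $\E\,|\{b>n/4\}|\ls2\cdot4^{-n}|U|$ for large $L$.
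\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1. Dissipation.} Let $M_j=\D^q\psi_j$. By \eqref{eq:DP} and induction, on each $T\in\mathcal T_j$ we have
\[
M_j=\rho_Te^{\ii q\alpha_T},\qquad M_{j+1}=M_j\big(1+\epsilon_T\chi(y)\big).
\]
Since $\chi$ has zero mean, $\int_TM_n=\int_TM_j$. By \eqref{eq:chi}, $\int_U|M_n|\ls(1+\theta^2/16)^n|U|\ls2|U|$. As $\psi_n=\psi_0$ outside $U$, we obtain $J(u)\ls C|U|$.

\textbf{Step 2. Work.} By the choice of signs and \eqref{eq:fT},
\begin{align*}
\ip\xi\omega-\ip\xi{\partial_1^{q-1}\psi_0}&=\sum_{j<n}\sum_{T\in\mathcal T_j}\rho_T|\ip\xi{f_T}|
\gs c\,\eps\sigma\theta^{1/2}\sum_{j<n}\ \sum_{T\in\mathcal T_j\text{ good}}\int_T\operatorname{Re}M_j\\
&=c\,\eps\sigma\theta^{1/2}\int_U(n-b)\operatorname{Re}M_n .
\end{align*}
By Lemma \ref{lem:bad} and Markov's inequality, $|\{b>n/4\}|\ls2^{-n-2}|U|$ with high probability. Since $|M_n|\ls2^n$ on $U$, on that event
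\[
\int_U(n-b)\operatorname{Re}M_n\gs n|U|-\frac n4\int_U|M_n|-n2^n|\{b>n/4\}|\gs\frac n4|U| .
\]
Finally, $\ip\xi{\partial_1^{q-1}\psi_0}/|U|$ has zero mean and bounded variance. Hence $\ip\xi\omega/J(u)\gs c\,\sigma n^{3/4}$ with high probability.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:bad}}
\begin{proof}
Fix a sequence in $\{\pm1\}^n$, and run the construction giving its $j$-th sign to all tubes of generation $j$. For almost every $x\in U$ this produces a deterministic chain $T_0\supset\dots\supset T_{n-1}\ni x$. The actual chain through $x$ is one of these $2^n$ chains.

For a fixed sequence, \eqref{eq:whitney} shows that the set of $x$ with $\ell_{T_{n-1}}<L^{1/2}$ has area at most $C_2^nL^{1/4}(\theta\lambda L)^{-1/2}|U|$. This is at most $8^{-n}|U|$ if $c_0$ is small and $L$ is large. Outside a deterministic set of area at most $4^{-n}|U|$, all tubes in all $2^n$ chains therefore have width at least $L^{1/2}$. There are at most $2^n$ subsets of $\{0,\dots,n-1\}$. It thus suffices to prove, for each such chain and each subset $I$ with $k=\lceil n/4\rceil$ elements, that
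\begin{equation}\label{eq:small}
\P(T_j\text{ is bad for all }j\in I)\ls16^{-n}.
\end{equation}

Let $G_j=\ip\xi{\bar f_{T_j}}/(\eps\sigma)$ for $j\in I$. The probability in \eqref{eq:small} is at most
\[
e^{k/2}\,\E e^{-|G|^2/2}=\Big(\frac e{2\pi}\Big)^{k/2}\int_{\R^I}e^{-|v|^2/2}\,\E e^{\ii v\cdot G}\dd v .
\]
The region $|v|>n$ contributes at most $C^ne^{-n^2/4}$. For $|v|\ls n$, the function $f=(\eps\sigma)^{-1}\sum_jv_j\bar f_{T_j}$ satisfies $\|f\|_\infty+\|\nabla f\|_2\ls C(\eps\sigma)^{-1}n^2L^{-1/2}$ by \eqref{eq:fT}. For large $L$, Lemma \ref{lem:cum}(a),(b) then gives
\[
|\E e^{\ii v\cdot G}|\ls2e^{-\sigma^2\|f\|_2^2/8}=2e^{-v\cdot\Sigma v/(8\eps^2)},
\]
where $\Sigma$ is the Gram matrix of the functions $\bar f_{T_j}$, $j\in I$.

For $i<j$, the tube $T_j$ lies in one triangle of $T_i$, so $\bar f_{T_i}$ is affine on $T_j$. By \eqref{eq:affine}, each $\bar f_{T_j}$ is at distance at least $c$ from the span of its predecessors. Hence $\det\Sigma\gs c^{2k}$, and the region $|v|\ls n$ contributes at most $(C\eps)^k$. A small absolute $\eps$ now gives \eqref{eq:small}.
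\end{proof}

\begin{rem}
Theorems \ref{thm:upper} and \ref{thm:lower} use only that $\xi$ is a bounded, centred, stationary field with \eqref{eq:mix} and $\sigma>0$. They therefore also show that, in plane strain, the limit load factor $1/S_L$ of a clamped perfectly plastic von Mises body under the random body force $(0,\xi)$ is of order $\sigma^{-1}(\log L)^{-3/4}$.
\end{rem}

\section{Three-dimensional flows}\label{sec:3d}
In three dimensions the kernel in \eqref{eq:kernel} is square integrable at infinity, and the large scales no longer accumulate.

\begin{thm}\label{thm:3d}
In three-dimensional flow, $c_*(\log L)^{1/3}\ls S_L\ls C_*(\log L)^{1/3}$ with high probability.
\end{thm}

\begin{proof}
The upper bound follows from \eqref{eq:kernel} and Lemma \ref{lem:sup} with $K'=K$, since then $v\ls C(\log L)^{-1/3}$.

For the lower bound, fix a divergence-free $u_0\in C_c^\infty(B_1;\R^3)$ whose third component $\omega_0$ is not identically zero and satisfies $|\omega_0|\ls1$. Let $s$, to be chosen, be of order $(\log L)^{1/3}$. Take $M\gs L^2$ disjoint balls $B(x_i,s)\subset L\Omega$. The fields $u_i=u_0((\cdot-x_i)/s)$ belong to $V$ and satisfy $J(u_i)\ls Cs^2$. Let $\omega_i$ be their third components, and put $\Phi_i=e^{\lambda\ip\xi{\omega_i}}$. For a small fixed $\lambda>0$, Lemma \ref{lem:cum}(a),(b) gives $\E\Phi_i\gs e^{c_*s^3}$. By stationarity this mean does not depend on $i$.

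Let $D_{il}=\log\big(\E[\Phi_i\Phi_l]/(\E\Phi_i\,\E\Phi_l)\big)$. For $l\neq i$, the cumulant expansion of $D_{il}$ involves only tuples of points that lie in $B(x_i,s)\cup B(x_l,s)$ and meet both balls. For fixed $i$, these sets of tuples are disjoint for different $l$. Also $|D_{ii}|\ls C_*s^3$ by Lemma \ref{lem:cum}. Thus \eqref{eq:mix} gives
\[
\sum_l|D_{il}|\ls C_*s^3+\sum_{j\gs2}j(\lambda K_0)^j|B_s|\ls C_3s^3,
\]
where $C_3$ depends only on the law of $\mathcal X$. Choose $s^3=C_3^{-1}\log L$. Then
\[
\frac{\Var\sum_i\Phi_i}{(\E\sum_i\Phi_i)^2}=\frac1{M^2}\sum_{i,l}\big(e^{D_{il}}-1\big)\ls\frac{e^{C_3s^3}}M\ls\frac1L .
\]
By Chebyshev's inequality, with high probability $\Phi_i\gs\frac12e^{c_*s^3}$ for some $i$. For that $i$ we have $\ip\xi{\omega_i}/J(u_i)\gs c_*s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Combine Proposition \ref{prop:relax} with Theorems \ref{thm:upper} and \ref{thm:lower} for (i), and with Theorem \ref{thm:3d} for (ii). The additive terms in the proposition are bounded in probability, so they are absorbed as $L\to\infty$. The statement on bubbles follows from its last assertion.
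\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AjtKomTus84} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4 (1984), 259--264.
\bibitem{BooHolRie93} C.~de Boor, K.~H\"ollig and S.~Riemenschneider. \emph{Box Splines}. Springer, 1993.
\bibitem{CafLuk85} R.~E. Caflisch and J.~H.~C. Luke. Variance in the sedimentation speed of a suspension. \emph{Phys. Fluids} 28 (1985), 759--760.
\bibitem{ChaFri21} E.~Chaparian and I.~A. Frigaard. Clouds of bubbles in a viscoplastic fluid. \emph{J. Fluid Mech.} (2021). arXiv:2106.04440.
\bibitem{CheOttPal26} X.~Cheng, F.~Otto and M.~Palmieri. Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726, 2026.
\bibitem{CheEtAl26} X.~Cheng, F.~Otto, M.~Palmieri and A.~Wachtel. A geometrically linear approximation of min-max optimal matching. arXiv:2609.08680, 2026.
\bibitem{DinWir23} J.~Ding and M.~Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math. J.} 172 (2023).
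\bibitem{DueGlo22} M.~Duerinckx and A.~Gloria. Sedimentation of random suspensions and the effect of hyperuniformity. \emph{Ann. PDE} 8 (2022).
\bibitem{ElAMon22} A.~El Alaoui and A.~Montanari. An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68 (2022).
\bibitem{Eld13} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23 (2013), 532--569.
\bibitem{FerMelNik16} V.~F\'eray, P.-L. M\'eliot and A.~Nikeghbali. \emph{Mod-$\phi$ Convergence: Normality Zones and Precise Deviations}. Springer, 2016.
\bibitem{FriEtAl17} I.~A. Frigaard, J.~A. Iglesias, G.~Mercier, C.~P\"oschl and O.~Scherzer. Critical yield numbers of rigid particles settling in Bingham fluids and Cheeger sets. \emph{SIAM J. Appl. Math.} 77 (2017), 638--663.
\bibitem{Gal11} G.~P. Galdi. \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed. Springer, 2011.
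\bibitem{IglEtAl20} J.~A. Iglesias, G.~Mercier, E.~Chaparian and I.~A. Frigaard. Computing the yield limit in three-dimensional flows of a yield stress fluid about a settling particle. \emph{J. Non-Newtonian Fluid Mech.} (2020). arXiv:2002.05557.
\bibitem{IglMerSch20} J.~A. Iglesias, G.~Mercier and O.~Scherzer. Critical yield numbers and limiting yield surfaces of particle arrays settling in a Bingham fluid. \emph{Appl. Math. Optim.} (2020). arXiv:1802.07560.
\bibitem{KobLovNik18} A.~R. Koblitz, S.~Lovett and N.~Nikiforakis. Direct numerical simulation of particle sedimentation in a Bingham fluid. \emph{Phys. Rev. Fluids} 3 (2018), 093302.
\bibitem{LeiSho89} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9 (1989), 161--187.
\bibitem{MosMia65} P.~P. Mosolov and V.~P. Miasnikov. Variational methods in the theory of the fluidity of a viscous-plastic medium. \emph{J. Appl. Math. Mech.} 29 (1965), 545--577.
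\bibitem{Orn62} D.~Ornstein. A non-inequality for differential operators in the $L_1$ norm. \emph{Arch. Rational Mech. Anal.} 11 (1962), 40--49.
\bibitem{Rue69} D.~Ruelle. \emph{Statistical Mechanics: Rigorous Results}. Benjamin, 1969.
\bibitem{Tal14} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{Tem85} R.~Temam. \emph{Mathematical Problems in Plasticity}. Gauthier-Villars, 1985.
\end{thebibliography}
\end{document}
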